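# The Force for Equality under Limited Commitment: Theory and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pavoni, Sleet and Messner compute efficient risk sharing without commitment among agents with identical Epstein–Zin preferences, and observe a force that pulls Pareto weights together. We ask whether it erases initial conditions. Let $\rho$ be risk aversion and $1/\sigma$ the intertemporal elasticity of substitution. Assume a Slater condition and that no first best is sustainable. If $1\le\sigma\le2$ and $\rho\ge\sigma/2$, the efficient policy has exactly one ergodic set, for any number of agents, any finite irreducible shock process and any discount factor. If $\sigma<1<\rho$, then at every discount factor some economy has at least two. Multiplicity also occurs if $\rho<\sigma/3$ and the discount factor is small. Our counterexamples have many agents and some zero transition probabilities. Thus, when risk aversion exceeds one and the elasticity is at least one half, uniqueness holds in all such economies if and only if the elasticity is at most one.

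*JEL codes:* C61, D52, D81, D86, E21.

*Keywords:* Limited Commitment, Recursive Preferences, Pareto Weights, Turnpike Theorems.

## 1 Introduction

When agents can walk away from a risk sharing arrangement, efficient allocations are described by Pareto weights that evolve over time. Under expected utility, a weight changes only when its owner's no default constraint binds. Pavoni, Sleet and Messner (2018), henceforth PSM, apply their recursive dual method to this problem under Epstein–Zin preferences and find weights that also move when no constraint binds. In their computations the movement is towards equal division, and they call it a force for equality. They note that the drift is reversed when risk aversion $\rho$ is below $\sigma$, the reciprocal of the intertemporal elasticity of substitution (IES).

This suggests that a preference for early resolution of uncertainty, $\rho>\sigma$, helps an economy to forget its initial weights. We ask whether it does. Can two efficient allocations that receive the same shocks stay apart forever because they started from different weights? They obviously can if several first best allocations are sustainable. The interesting case is that in which none is. Throughout, agents have identical preferences, shocks follow a finite irreducible Markov chain and a Slater condition holds.

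The answer is not governed by the sign of $\rho-\sigma$. Theorem 1 shows that if $1\le\sigma\le2$ and $\rho\ge\sigma/2$, then there is exactly one ergodic set, and any two efficient plans almost surely come arbitrarily close to each other. This holds for every number of agents and every discount factor. It covers PSM's preferences ($\sigma=1.5$, $\rho=5$), and also a range in which their force runs in reverse. If a first best is sustainable, the theorem shows that all ergodic sets are first best.

Theorem 2 shows that if $\sigma<1<\rho$, then at every discount factor there is an economy with no sustainable first best and at least two ergodic sets. Agents in this region prefer early resolution, and it contains the preferences of Bansal and Yaron (2004). At small discount factors the same failure occurs whenever $\rho<\sigma/3$. Together the theorems give a sharp boundary: for $\rho>1$ and $\sigma\le2$, uniqueness holds in every economy without a sustainable first best if and only if the IES is at most one.

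The counterexamples are existence results. They use many agents, transition matrices with zero entries, and either a small discount factor or large aggregate fluctuations. The uniqueness result concerns ergodic sets, and we do not claim uniqueness of the invariant distribution.

Section 2 explains informally why the IES matters, and Section 3 sets up the problem. Section 4 proves uniqueness and Section 5 presents the counterexamples. Section 6 concludes. Most proofs are in the appendices.

**Literature** For two agents with expected utility, Thomas and Worrall (1988) and Kocherlakota (1996) characterize efficient contracts. Kocherlakota shows that they either converge to a first best or have a limiting distribution that is independent of initial conditions. Ligon et al. (2002) derive the updating rule for many agents. The state prices used below are those of Alvarez and Jermann (2000).

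With recursive preferences and full commitment, the dynamics of Pareto weights are studied by Lucas and Stokey (1984), Anderson (2005), Colacito et al. (2019) and Borovička (2020). Those dynamics come from differences in tastes or beliefs, whereas ours come from no default constraints alone. Bloise and Siconolfi (2022) develop a general recursive method with welfare weights as states. Ai and Bhandari (2021) price assets under limited commitment and Epstein–Zin preferences. Ma et al. (2026) prove ergodicity of a risk-sensitive household's savings at given prices. We know of no earlier uniqueness or multiplicity result for the ergodic sets of PSM's model.

Our proof of uniqueness adapts the value loss method of Radner (1961), Cass and Shell (1976) and McKenzie (1976). That method ordinarily needs patient agents, and Boldrin and Montrucchio (1986) show that concavity alone does not restrict the dynamics of impatient ones. We avoid a patience requirement by matching the value loss to a particular $f$-divergence in the sense of Csiszár (1967).

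## 2 The Force for Equality: An Example

This section is informal, and later proofs do not rely on it.

### 2.1 Preferences and Weights

Let $u(x)=x^{1-\sigma}/(1-\sigma)$. An agent who consumes $a$ in state $s$ and has continuation utilities $v'=\{v'(s')\}$ obtains

$$W_s(a,v')=u^{-1}\big((1-\delta)u(a)+\delta u(M_s(v'))\big),\qquad M_s(v')=\Big(\sum_{s'}\pi(s'|s)\,v'(s')^{1-\rho}\Big)^{\frac1{1-\rho}}. \tag{1}$$

Here $\sigma,\rho>0$ and $\delta\in(0,1)$, with the usual logarithmic limits when $\sigma=1$ or $\rho=1$.

Write $M^i$ for agent $i$'s certainty equivalent. If agents $i$ and $j$ are both unconstrained tomorrow, efficiency requires

$$\frac{a'^i/a^i}{a'^j/a^j}=\left(\frac{v'^i/M^i}{v'^j/M^j}\right)^{1-\rho/\sigma}.$$

When $\rho>\sigma$, consumption moves towards the agent who received the worse news. This is the source of the drift that PSM observe.

### 2.2 A Lottery

The consumption of a constrained agent is tied to her outside option, so memory of the initial weights is carried mainly by unconstrained agents. Under expected utility these agents have the slowest consumption growth. Their share of the endowment shrinks, and with it their influence on everyone else. Recursive preferences can reverse this.

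Let $\delta$ be near zero and $\rho>1$. Take $N$ agents with equal consumption and $N$ equally likely outcomes. In outcome $j$, all but the $j$-th agent receive a very large outside option. Each agent's certainty equivalent is dominated by the outcome in which she loses, so the planner has a reason to insure her against it. Formula (10) below gives the following.

**Result 1.** *In the limit, the loser's consumption grows by the factor $N^e$ relative to that of an agent who is never constrained, where*

$$e=\frac{\rho-\sigma}{\sigma(\rho-1)}=1+\frac{\rho(1-\sigma)}{\sigma(\rho-1)}. \tag{2}$$

One agent in $N$ remains unconstrained, and she is $N^e$ times larger. The weight that carries memory therefore grows exactly when $\sigma<1$.

## 3 The Planner's Problem

**Plans.** There are $n\ge2$ agents with preferences (1). Shocks follow an irreducible Markov chain $\pi$ on a finite set $\mathcal S$. Only histories and successors with positive probability are considered. The endowment is $\gamma(s)>0$ and the outside options are $w^i(s)>0$.

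A *plan* assigns consumptions $a_t\ge0$ and bounded utility promises $v_t$ to each history. It is *feasible* if, at every history,

$$\sum_i a_t^i\le\gamma(s_t),\qquad w^i(s_t)\le v_t^i\le W_{s_t}(a_t^i,v_{t+1}^i).$$

Let $\mathcal X(s)$ be the set of initial promises $v_0$ of feasible plans that start from $s$. A feasible plan is *efficient* if $v_0$ maximizes $\sum_i y^iu(v_0^i)$ on $\mathcal X(s_0)$ for some $y\gg0$. This is PSM's transformed problem with costate $y$. The following is assumed throughout.

**Assumption 1** (Slater). *Each $\mathcal X(s)$ contains a point $z\gg w(s)$.*

**First best.** Let $V$ be the utility of consuming the whole endowment, so that $V(s)=W_s(\gamma(s),V)$. It exists by Brouwer's theorem. A *first best* plan has constant shares: $a_t=\vartheta\gamma(s_t)$ and $v_t=\vartheta V(s_t)$, with $\sum_i\vartheta^i=1$. It is *sustainable* if $\vartheta V(s)\ge w(s)$ for all $s$.

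**Lemma 1.** *Each $\mathcal X(s)$ is compact and convex. Every feasible plan has $\sum_i v_0^i\le V(s_0)$, with equality only if it is a first best.*

*Proof.* See Appendix A. □

**Prices and policies.** At a given history we omit time subscripts and use primes for values at a successor $s'$. Let $W_a^i$ and $W_{s'}^i$ be the partial derivatives of $W_s$ at $(a^i,v'^i)$.

**Proposition 1.** *At every history of an efficient plan, $a\gg0$, $\sum_i a^i=\gamma(s)$ and $v^i=W_s(a^i,v'^i)$. Define*

$$\lambda^i=\frac1{W_a^i}=\frac{(a^i/v^i)^\sigma}{1-\delta}.$$

*(i) $\lambda\cdot v\ge\lambda\cdot z$ for all $z\in\mathcal X(s)$. Hence the continuation plan is efficient for the weights $(a^i)^\sigma$.*

*(ii) For each successor there is $q(s')>0$ such that $\lambda^iW_{s'}^i\le q(s')\lambda'^i$, with equality if $v'^i>w^i(s')$.*

*(iii) $v'$ is the unique maximizer of $\sum_i(a^i)^\sigma u(M_s(v'^i))$ on $\prod_{s'}\mathcal X(s')$, and $v'(s')$ determines $a'(s')$.*

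*Proof.* See Appendix A. □

Thus all efficient plans follow a single policy $a'=g(s,a,s')$. In PSM's terms, $(a^i)^\sigma$ is proportional to agent $i$'s costate plus her current multiplier.

**Definition 1.** *Let $Z$ be the set of initial pairs $(s_0,a_0)$ of efficient plans. A nonempty compact subset of $Z$ is* absorbing *if the policy never leaves it. An* ergodic set *is a minimal absorbing set.*

Distinct ergodic sets are disjoint. By irreducibility, each contains a pair $(s,a)$ for every shock $s$.

**Lemma 2.** *If $\sigma\ge1$, feasible consumption is uniformly bounded away from zero. Whenever an efficient plan's consumption is bounded away from zero, the closure of the set of pairs $(s_t,a_t)$ that it visits is absorbing and contains an ergodic set.*

*Proof.* See Appendix A. □

## 4 Uniqueness

**Assumption 2.** *$1\le\sigma\le2$ and $\rho\ge\sigma/2$.*

We compare two efficient plans in two ways. One is the distance between their current consumption shares. The other is the loss from replacing one plan by the other, valued at the first plan's prices. Each plan's loss is at least an average of current and future distances. Yet the smaller of the two losses is at most the current distance. Some future distance must therefore be smaller than the current one.

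The argument needs a distance that is adapted to $\sigma$. For $x\ge1$ let

$$\nu(x)=\frac1\sigma\int_1^x z^{-\sigma/2}\,dz,\qquad f(x)=\frac{x-1}\sigma-\nu(x),$$

and for $x<1$ let $f(x)=xf(1/x)$. Define

$$F(c,\tilde c)=cf(\tilde c/c),\qquad \phi(x)=f(x)+\frac{1-x}\sigma.$$

The function $F$ is symmetric, and equals $(\sqrt c-\sqrt{\tilde c})^2$ when $\sigma=1$. For $x\ge1$, $\phi=-\nu$ measures utility in units of $v^{1-\sigma/2}$. These lie halfway between PSM's original and transformed utilities.

**Lemma 3.** *Let $\sigma\ge1$.*

*(i) $f$ is twice continuously differentiable, with $f''>0$ and $f(1)=f'(1)=0$. Also $\phi(1)=0$, $\phi'<0$ and $-x\phi''(x)/\phi'(x)\le\sigma/2$.*

*(ii) If $v\ge c>0$ and $\tilde v\ge\tilde c>0$, then*

$$c^\sigma v^{1-\sigma}\phi(\tilde v/v)+\tilde c^\sigma\tilde v^{1-\sigma}\phi(v/\tilde v)\le2F(c,\tilde c). \tag{3}$$

*Proof.* See Appendix B. □

Take two efficient plans with the same initial shock, and mark the second with tildes. At any history let $c=a/\gamma(s)$ be the consumption shares and let $\bar\lambda=\max_i\lambda^i$. The *distance* and the first plan's *loss* are

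$$H=\sum_iF(c^i,\tilde c^i),\qquad b=\frac1{\bar\lambda V(s)}\sum_i\lambda^iv^i\phi(\tilde v^i/v^i).$$

Define $\tilde b$ by interchanging the plans.

**Proposition 2** (Losses average future distances). *Under Assumption 2, $b\ge0$ and*

$$b\ge\epsilon H+(1-\epsilon)\min_{s'}b'(s'),\qquad\text{where }\ \epsilon=\frac{\gamma(s)}{\bar\lambda V(s)}\in(0,1).$$

*Proof.* See Appendix B. □

Let $A=\min_iv^i/c^i$, and note that $A\le\sum_iv^i\le V(s)$. Let $\underline A$ and $\overline A$ be the smaller and the larger of $A$ and $\tilde A$.

**Proposition 3** (One loss is below the current distance). *Under Assumption 2,*

$$\min\{b,\tilde b\}\le\zeta H,\qquad\text{where }\ \zeta=\frac{\overline A}{V(s)}\cdot\frac{2\underline A\,\overline A}{\underline A^2+\overline A^2}\le1.$$

*Proof.* See Appendix B. □

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If no first best is sustainable, there is exactly one ergodic set. Moreover, there are $C<\infty$ and $\varrho<1$ such that any two efficient plans with the same initial shock satisfy $\|a_t-\tilde a_t\|\le C\varrho^t$ along some infinite history. Almost surely, $\liminf_t\|a_t-\tilde a_t\|=0$.*

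*(ii) If a first best is sustainable, the ergodic sets are exactly the sets $\{(s,\vartheta\gamma(s)):s\in\mathcal S\}$ with $\vartheta$ sustainable.*

*Proof.* By Lemmas 1 and 2, all consumptions and promises lie in a fixed compact subset of $(0,\infty)$. Hence $b$ is uniformly bounded, $\epsilon\ge\underline\epsilon>0$, and $\|a-\tilde a\|^2\le C_1H$ for a constant $C_1$.

Let $\beta=\min\{b,\tilde b\}$. At each history, apply Proposition 2 to the plan with the smaller loss, and move to the successor at which that plan's loss is smallest. Then $\beta\ge\epsilon H+(1-\epsilon)\beta'$, and $H\ge\beta/\zeta$ by Proposition 3. Along the resulting history,

$$\beta_{t+1}\le\big(1-\underline\epsilon(1-\zeta_t)\big)\beta_t,\qquad \|a_t-\tilde a_t\|^2\le C_1\beta_t/\underline\epsilon. \tag{4}$$

(i) By Lemma 1, $\sum_iv^i/V(s)$ is bounded away from one on the sets $\mathcal X(s)$. So is $\zeta_t$, and (4) gives the geometric bound. Two disjoint ergodic sets would contradict this bound, and one ergodic set exists by Lemma 2.

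The bound also applies to the continuations after any history. For each $\varepsilon>0$ there is therefore a $T$ such that, with conditional probability bounded away from zero, the plans are within $\varepsilon$ of each other $T$ periods later. The conditional Borel–Cantelli lemma gives the last claim.

(ii) A sustainable first best is efficient, and the pairs it visits form an ergodic set. Let the second plan be such a first best, and let the first plan start in an ergodic set $E$. By (4), either $\beta_t\to0$ or $\zeta_t\to1$ along a subsequence.

In the first case, $E$ contains a point of the first best. In the second, $\underline A_t/V(s_t)\to1$ along the subsequence, so $\sum_iv_t^i/V(s_t)\to1$. A pointwise limit of the first plan's continuations is then a first best by Lemma 1, and it starts in $E$. In both cases, minimality of $E$ gives the result. □

*Remark 1.* The condition $\rho\ge\sigma/2$ is used for Jensen's inequality in Proposition 2. The condition $\sigma\ge1$ drives inequality (3). The bound $\sigma\le2$ is used once, in the last step of Proposition 3. We do not know whether it is needed.

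## 5 Permanent Differences

Call an economy *path dependent* if it satisfies Assumption 1, has no sustainable first best, and has at least two ergodic sets. Such an economy has two efficient plans whose consumption vectors stay a fixed distance apart after every history.

**Theorem 2.** *Suppose that $\sigma<1<\rho$ or that $\rho<\sigma/3$.*

*(i) There are $n$, $\pi$ and $w$ such that the economy with $\gamma\equiv1$ is path dependent for all sufficiently small $\delta$. If $\rho<\sigma/3$, then for a fixed $n$ all outside options can be taken arbitrarily close to $1/n$.*

*(ii) If in addition $\sigma<1$, then for every $\delta\in(0,1)$ some economy is path dependent.*

*Proof.* See Appendix C. □

The economy passes a small deviation in consumption from one cohort of agents to the next. When $\sigma<1<\rho$, the lottery of Section 2 makes a carrier of the deviation so large that the deviation is copied to the next cohort almost without loss. A further shock multiplies it by nearly $(3-\sigma/\rho)/2>1$. No default constraints then cap it above and below. Its sign can be traced to the initial weights forever, although every agent is constrained again and again.

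**Corollary 1.** *Let $\rho>1$, $\sigma\le2$ and $\delta\in(0,1)$. Some economy with these preferences is path dependent if and only if $\sigma<1$.*

*Proof.* Since $\rho>1\ge\sigma/2$, Theorem 1 applies if $\sigma\ge1$. Theorem 2(ii) applies otherwise. □

*Remark 2.* PSM assume a strictly positive transition matrix and remark that their main results do not depend on this. Theorem 1 covers that case. The chains in Theorem 2 are irreducible but periodic, with many zero entries. We do not know whether a path dependent economy can have a positive transition matrix.

## 6 Conclusion

The drift in Pareto weights found by PSM does not decide whether initial conditions matter in the long run. For risk aversion above one and an IES of at least one half, the boundary is an IES of one. At or below it, every regular economy without a sustainable first best has a single ergodic set, however many agents it has and however impatient they are. Above it, some such economies have several. Our theorems leave open the preferences with $\rho\ge\sigma/3$ that satisfy neither Assumption 2 nor $\sigma<1<\rho$. They also leave open the uniqueness of the invariant distribution.

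## A Proofs for Section 3

The aggregator $W_s$ is increasing, concave, homogeneous of degree one and strictly quasi-concave. It is therefore superadditive, and strictly so on vectors that are not proportional. The function $u\circ M_s$ has a negative definite Hessian on the positive orthant.

*Proof of Lemma 1.* Let $S_t=\sum_iv_t^i$. Superadditivity gives $S_t\le W_{s_t}(\gamma(s_t),S_{t+1})$. Let $k$ be the supremum of $S_t/V(s_t)$ over all histories. If $k>1$, then

$$\frac{S_t}{V(s_t)}\le k\max_s\frac{W_s(\gamma(s)/k,V)}{V(s)}<k$$

uniformly over histories, which is a contradiction. Hence $S_t\le V(s_t)$. Compactness follows from Tychonoff's theorem, and convexity from concavity of $W_s$.

If $S_0=V(s_0)$, all the inequalities just used bind at date zero. Then $S_1=V(s_1)$, and each $(a_0^i,v_1^i)$ equals $\vartheta^i(\gamma(s_0),V)$ for some $\vartheta^i$. Induction shows that the shares are constant. □

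*Proof of Proposition 1.* Suppose that a feasible plan's initial promise $v$ maximizes $\mu\cdot z$ on $\mathcal X(s)$ for some $\mu\gg0$. At date zero this holds with $\mu^i=y^iu'(v^i)$.

Let $\hat{\mathcal X}$ be the set of $z$ such that $z^i\le W_s(\hat a^i,\hat v'^i)$ for some $\hat a\ge0$ with $\sum_i\hat a^i\le\gamma(s)$ and some $\hat v'\in\prod_{s'}\mathcal X(s')$. This set is convex, and $\mathcal X(s)=\{z\in\hat{\mathcal X}:z\ge w(s)\}$. By Assumption 1 and the Kuhn–Tucker theorem, there is $m\ge0$ with $m\cdot(v-w(s))=0$ such that $v$ maximizes $(\mu+m)\cdot z$ on $\hat{\mathcal X}$.

Hence $v^i=W_s(a^i,v'^i)$, the endowment is exhausted, and $(a,v')$ maximizes $\sum_i(\mu^i+m^i)W_s(a^i,v'^i)$. Consumption is positive: for $\sigma<1$ by the Inada condition, and for $\sigma\ge1$ because $v^i>0$. The first order condition for $a$ gives $\mu+m=q\lambda$ for some $q>0$. This proves (i) at the current history, because $\lambda^i$ is proportional to $(a^i)^\sigma u'(v^i)$.

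The first order condition for $v'$ says that $v'(s')$ maximizes $\sum_i\lambda^iW_{s'}^iz^i$ on $\mathcal X(s')$. Repeating the argument at $s'$ with $\mu^i=\lambda^iW_{s'}^i$ gives (ii), and induction extends (i) and (ii) to all histories.

Finally, the vector $(\lambda^iW_{s'}^i)$ is proportional to the gradient of the strictly concave objective in (iii), so $v'$ is its unique maximizer. Two efficient plans with the same initial promises maximize the same sum $\sum_iy^i[(1-\delta)u(a^i)+\delta u(M^i)]$. By strict concavity they have the same initial consumption. □

*Proof of Lemma 2.* If $\sigma\ge1$, then $W_s(a,v')\to0$ as $a\to0$, uniformly over $v'\le V$. Since $w>0$, consumption is bounded away from zero.

Let $(s,a)$, with $a\gg0$, be a limit of visited pairs. The corresponding continuation plans have a pointwise convergent subsequence. The limit plan is feasible, starts at $(s,a)$, and is efficient for the weights $(a^i)^\sigma$ by Proposition 1(i). Its date one pairs are also limits of visited pairs. So the closure is absorbing, and Zorn's lemma gives a minimal absorbing subset. □

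## B Proofs for Section 4

*Proof of Lemma 3.* For $x\ge1$ we have $f'(x)=(1-x^{-\sigma/2})/\sigma$ and $x^{1-\sigma/2}=1+\sigma(1-\sigma/2)\nu(x)$. Hence

$$2\big(xf'(x)-f(x)\big)=\sigma\nu(x). \tag{5}$$

(i) For $x\ge1$, $-\phi'(x)=x^{-\sigma/2}/\sigma$, and the curvature bound holds with equality. For $x<1$ put $z=1/x$. By (5), $f'(x)=f(z)-zf'(z)=-\sigma\nu(z)/2$. Therefore

$$-\phi'(x)=\frac1\sigma+\frac\sigma2\nu(z),\qquad 0<x\phi''(x)=\frac12z^{1-\sigma/2}=\frac\sigma2\Big[\frac1\sigma+\Big(1-\frac\sigma2\Big)\nu(z)\Big].$$

The bound follows from $1-\sigma/2\le\sigma/2$. The first two derivatives match at $x=1$.

(ii) By symmetry and homogeneity, take $v=1$ and $\tilde v=x\ge1$. Write $c=\theta$ and $\tilde c=\tilde\theta x$, with $\theta,\tilde\theta\le1$. Since $\phi(x)=-\nu(x)$ and $x\phi(1/x)=2f(x)+\nu(x)$, the claim is

$$T:=\tilde\theta^\sigma\big(2f(x)+\nu(x)\big)-\theta^\sigma\nu(x)\le2F(\theta,\tilde\theta x).$$

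In $(\theta,\tilde\theta)$, the left side is homogeneous of degree $\sigma\ge1$, and the right side is nonnegative and homogeneous of degree one. So it suffices to consider $\max\{\theta,\tilde\theta\}=1$.

Suppose $\tilde\theta=1$. Using $1-\theta^\sigma\le\sigma(1-\theta)$ and (5),

$$T\le2f(x)+2(1-\theta)\big(xf'(x)-f(x)\big).$$

The right side is the tangent at $\theta=1$ to the convex function $2F(\theta,x)$, so the claim holds.

Suppose $\theta=1$. Hold $r=\tilde\theta x$ fixed and regard $T$ as a function of $x\ge\max\{r,1\}$. Then

$$xT'(x)=(r/x)^\sigma\big[2xf'+x\nu'-\sigma(2f+\nu)\big]-x\nu'.$$

This is affine in $(r/x)^\sigma\in[0,1]$. At zero it equals $-x\nu'\le0$. At one it equals $2(1-\sigma)f\le0$, by (5). So $T$ is largest at $x=\max\{r,1\}$, where it equals $2f(r)$ if $r\ge1$ and zero otherwise. Both values are at most $2F(1,r)$. □

*Proof of Proposition 2.* By the definition of $\phi$ and Proposition 1(i),

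$$\bar\lambda Vb=\sum_i\lambda^iF(v^i,\tilde v^i)+\frac1\sigma\lambda\cdot(v-\tilde v)\ge0.$$

Fix an agent and omit her index. By (1), $\tilde v/v$ is the power mean of order $1-\sigma$ of $\tilde a/a$ and $\tilde M/M$, with weights $1-\omega$ and $\omega$, where $1-\omega=W_aa/v$. In turn, $\tilde M/M$ is the power mean of order $1-\rho$ of the ratios $\tilde v'/v'$, with weights $\hat\pi(s')=\pi(s'|s)(v'/M)^{1-\rho}$. Also $\omega\hat\pi(s')=W_{s'}v'/v$.

Since $\sigma/2\le\min\{\sigma,\rho\}$, Lemma 3(i) shows that $\phi$ is a concave function of $x^{1-\sigma}/(1-\sigma)$ and also of $x^{1-\rho}/(1-\rho)$, with logarithms in the unit cases. Applying Jensen's inequality twice and multiplying by $\lambda v$ gives

$$\lambda v\,\phi(\tilde v/v)\ge a\,\phi(\tilde a/a)+\sum_{s'}\lambda W_{s'}v'\phi(\tilde v'/v').$$

If $\lambda W_{s'}<q(s')\lambda'$, then $v'=w(s')\le\tilde v'$, and so $\phi(\tilde v'/v')\le0$. The inequality therefore survives when $\lambda W_{s'}$ is replaced by $q(s')\lambda'$. Sum over agents. Both plans exhaust the endowment, so $\sum_ia^i\phi(\tilde a^i/a^i)=\gamma H$, and

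$$\bar\lambda Vb\ge\gamma H+\sum_{s'}q(s')\bar\lambda'V(s')\,b'(s'). \tag{6}$$

Now let agent $j$ attain $\bar\lambda$. Concavity and homogeneity of $W_s$ give $V(s)\le W_a^j\gamma+\sum_{s'}W_{s'}^jV(s')$. Multiplying by $\lambda^j$ and using Proposition 1(ii),

$$\bar\lambda V-\gamma\le\sum_{s'}q(s')\bar\lambda'V(s'). \tag{7}$$

Euler's identity gives $\lambda^iv^i>a^i$, so $\bar\lambda V\ge\lambda\cdot v>\gamma$ and $\epsilon<1$. Since $b'\ge0$, (6) and (7) yield the result. □

*Proof of Proposition 3.* We have $\lambda^i/\bar\lambda=(Ac^i/v^i)^\sigma$, and hence

$$VbA^{-\sigma}=\sum_i(c^i)^\sigma(v^i)^{1-\sigma}\phi(\tilde v^i/v^i).$$

The same holds with the plans interchanged. Since $v^i/\underline A\ge c^i$ and $\tilde v^i/\underline A\ge\tilde c^i$, we may apply (3) to these rescaled promises. Summing over agents gives

$$V\big(bA^{-\sigma}+\tilde b\tilde A^{-\sigma}\big)\le2H\underline A^{1-\sigma}.$$

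With $t=\underline A/\overline A\le1$, this implies $\min\{b,\tilde b\}\,V(1+t^\sigma)\le2H\underline A$. Finally, $1+t^\sigma\ge1+t^2$ because $\sigma\le2$. □

## C Proofs for Section 5

We first construct a myopic economy, corresponding to $\delta=0$, and then perturb it. Put $\kappa=\sigma/\rho$.

### C.1 Myopic Stages

A *stage* has finitely many equally likely outcomes $j$, with endowments $\gamma_j$ and outside options $w_j$. Given current consumption $a\gg0$, the myopic planner solves

$$\max\ \sum_i(a^i)^\sigma u\big(M(a'^i)\big)\quad\text{s.t.}\quad a'(j)\ge w_j,\quad\sum_ia'^i(j)\le\gamma_j. \tag{8}$$

The solution is unique and continuous in $a$. It is characterized by exhaustion of the endowments and the existence of $k_j>0$ with

$$a'^i(j)=\max\big\{w_j^i,\ k_j(a^i)^\kappa M(a'^i)^{1-\kappa}\big\}. \tag{9}$$

We design each stage around a *reference* solution with $k_j=1$. Fix $K>1$ and current reference consumption $\bar a$. For each agent choose the outcomes in which she is *free*, and let $\alpha^i$ be their total probability. Let $\Gamma(\alpha)$ be the certainty equivalent of a lottery that pays $1$ with probability $\alpha$ and $K$ otherwise.

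If $\alpha^i>0$, the agent is *active*. Her reference consumption is

$$U^i=\bar a^i\,\Gamma(\alpha^i)^{1/\kappa-1} \tag{10}$$

where she is free, and $KU^i$ elsewhere. If $\alpha^i=0$, she is *idle*. Her reference consumption is then any number above $\bar a^i$, the same in all outcomes.

Endowments are the sums of reference consumptions. The outside option of a free agent is $1-\eta$ times her reference consumption, for a small $\eta>0$. All other outside options equal reference consumption.

Then (9) holds at the reference, and the two arguments of the maximum are never equal. For $a$ near $\bar a$, agents who are not free consume exactly their outside options, and the solution is smooth by the implicit function theorem. Let $\xi$ and $\xi'$ be first order log deviations from the reference. For agents who are free in outcome $j$,

$$\xi'^i(j)=p_j+\kappa\xi^i+(1-\kappa)\hat\alpha^i\bar\xi'^i,\qquad\sum_{i\text{ free in }j}U^i\xi'^i(j)=0. \tag{11}$$

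Here $p_j$ is the deviation of $\log k_j$, the term $\bar\xi'^i$ is the average of $\xi'^i$ over the outcomes in which $i$ is free, and

$$\hat\alpha^i=\frac{\alpha^i}{\alpha^i+(1-\alpha^i)K^{1-\rho}}.$$

### C.2 Rounds That Amplify a Deviation

A *round* is a finite tree of stages. Its last stage, the *checkpoint*, has a single outcome. The free agents at the checkpoint are one agent $Q$ and a group $P$ whose members have equal reference consumption. Let $x$ be the common log deviation of the members of $P$, with $Q$ consuming the residual. Each path through the next round maps $x$ to the next checkpoint's deviation $\psi(x)$, and $\psi(0)=0$.

Round $\ell$ introduces a new cohort of agents. They are idle until their first active stage, which they enter with zero deviation at prescribed *entry levels* proportional to $\Lambda^\ell$, for some $\Lambda>1$. Agents not mentioned in a stage are idle.

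**Lemma 4.** *If $\sigma<1<\rho$, rounds can be designed with $\psi'(0)<-1$ on every path. If $\rho<\sigma/3$, they can be designed with $\psi'(0)>1$ on every path.*

*Proof. Case $\sigma<1<\rho$.* Here $\kappa<1$, and the exponent $e$ in (2) exceeds one. As $K\to\infty$, each active agent has $\hat\alpha^i\to1$, and $U^i/\bar a^i$ increases to $(\alpha^i)^{-e}$.

Take $\Lambda=2$. A cohort consists of agents $G_1,G_2,Q_1,Q_2$ and two groups $P_1,P_2$ of $N$ agents each. In units of $2^\ell$, the entry levels are $R^2$ for each $G$, $R$ for each $Q$, and $1/N$ for each group member. The round has three stages.

1. There are $N$ outcomes. In outcome $j$, the $j$-th member of the previous checkpoint's group $P$ is free. The new $G_1$, $P_1$ and $P_2$ are free in all outcomes.
2. There are two outcomes. $G_1$ and $Q_1$ are free only in outcome 1. $G_2$ and $P_2$ are free only in outcome 2. $P_1$ and $Q_2$ are free in both.
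3. After outcome $o$ of stage 2, the checkpoint has $Q=Q_o$ and $P=P_o$.

Choose $R$ large, then $N$ with $N^{e-1}/R^2$ large, and then $K$ large. By symmetry, members of a group have equal deviations.

In stage 1, the free member of the old group consumes at least about $2^{\ell-1}N^{e-1}$. The other free agents together consume $2^\ell(R^2+2)$. Her share $\omega$ of free consumption is therefore close to one. By (11), $G_1$, $P_1$ and $P_2$ acquire the common deviation

$$z=-\frac{\omega\kappa}{\omega\kappa+(1-\omega)\big(1-(1-\kappa)\hat\alpha\big)}\,x,$$

which tends to $-x$.

In stage 2, the share of $G_o$ in free consumption tends to one, uniformly in $N$. Treating each group as a single agent, (11) converges to a nonsingular triangular system. Its solution has $\xi'^{G_o}=0$, $p_1=-\kappa z$ and $p_2=0$. Every other free agent has

$$\xi'^i(j)=\xi^i+p_j+\frac{1-\kappa}\kappa\,\bar p^{\,i},$$

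where $\bar p^{\,i}$ averages $p$ over the outcomes in which she is free.

In outcome 1, the deviations of $P_1$ and $Q_1$ are thus $(1-\kappa)z/2$ and $-z$. In outcome 2, those of $P_2$ and $Q_2$ are $z$ and $-(1-\kappa)z/2$. In both outcomes, $P_o$ exceeds $Q_o$ by $(3-\kappa)z/2$.

Stage 3 preserves this difference, and the share of $Q_o$ in free consumption tends to one. Hence $\psi'(0)\to-(3-\kappa)/2<-1$.

*Case $\rho<\sigma/3$.* Here $\kappa>3$, so $\mu=2\kappa/(3+\kappa)>1$. Choose $d$ with $\mu^d>4$. A cohort has $d+2$ agents, each with entry level $\Lambda^\ell$, and $\Lambda=K$. The group $P$ is a single agent.

Let $K\downarrow1$. All active agents then have equal reference consumption in the limit, and $\hat\alpha^i\to\alpha^i$. The limit of (11) is nonsingular, because the objective in (8) has a negative definite Hessian. We compute in this limit.

The two free agents at the last checkpoint are the *holders*, with deviations $x$ and $-x$. Each of the first $d$ stages has two outcomes. Each holder is free in one of them, and a newcomer is free in both. The two agents who are free in the realized outcome become the holders.

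By antisymmetry, the newcomer's average deviation is zero. If the holder with deviation $x$ is free, (11) therefore gives her new deviation $x'$ as the solution of

$$x'=-x'+\kappa x+(1-\kappa)x'/2.$$

So $x'=\mu x$, and the newcomer has $-\mu x$. The other outcome is symmetric. After $d$ stages the holders have deviations $\mu^dx$ and $-\mu^dx$, and the outcomes determine who has which.

Two stages with a single outcome follow. In the first, the holder with $\mu^dx$ and a newcomer $Q$ are free, and $Q$ acquires $-\mu^dx/2$. In the second, $Q$ and a last newcomer $P$ are free, and $P$ acquires $\mu^dx/4$. Hence $\psi'(0)\to\mu^d/4>1$. □

### C.3 A Myopic Economy with Two Invariant Sets

**Recycling agents.** Each agent's active stages are consecutive, and those of cohort $\ell$ lie in rounds $\ell$ and $\ell+1$. Members of cohort $\ell$ leave these stages with reference consumption at most $C_0\Lambda^\ell$, for some constant $C_0$. Choose an even $L\ge4$ such that all entry levels of cohort $\ell+L$ exceed $C_0\Lambda^\ell$. In the second case of Lemma 4, $C_0=K$ and $L=4$ will do.

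Let the same agents form cohorts $\ell$ and $\ell+L$. While idle, an agent follows a fixed increasing sequence that runs from above $C_0\Lambda^\ell$ to her next entry level. These sequences are scaled by $\Lambda^L$ from one cycle to the next.

**Shocks.** The shock records $\ell\bmod L$ and the outcomes so far in the current and previous rounds. Divide all consumptions and outside options in outcome $j$ by $\gamma_j$, and make the probability of $j$ proportional to $\gamma_j^{1-\rho}$. This leaves the solution of (8) unchanged in terms of shares. The result is a finite irreducible chain with $\gamma\equiv1$ and $\sum_iw^i(s)<1$.

Reference shares are not constant across shocks. We may therefore take $\eta$ so small that

$$\sum_i\max_sw^i(s)>1. \tag{12}$$

In the second case, all reference consumptions at a date are within a fixed power of $K$ of each other. The outside options then tend to $1/n$ as $K\downarrow1$ and $\eta\downarrow0$, with $n=4(d+2)$.

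**Caps.** Fix a small $h>0$. At each checkpoint, raise the outside option of each member of $P$ to $\exp(-h)$ times her reference consumption. Raise that of $Q$ to the level that leaves $\exp(h)$ times reference consumption for each member of $P$. The sum of outside options remains below one.

Near the reference, idle agents remain constrained. If the members of $P$ enter the checkpoint with equal consumption, its problem is one-dimensional and concave. The new deviation is then the projection of $\psi(x)$ on $[-h,h]$.

For small $h$, Lemma 4 gives $|\psi(\pm h)|>h$ on every path. So a deviation of $\pm h$ is reproduced at each checkpoint, with alternating sign in the first case and constant sign in the second. Since $L$ is even, this gives two finite invariant sets $\mathcal C^+$ and $\mathcal C^-$ of pairs $(s,a)$. Each has one point for each checkpoint shock. They are disjoint, because a common point would lead to a common point at the next checkpoint.

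**Stability.** Near each checkpoint point of $\mathcal C^\pm$, the policy over two rounds is constant along every path. To see this, start nearby. By continuity, the first round ends near the corresponding point of $\mathcal C^\pm$, with all idle agents exactly at their outside options. The members of the next cohort's group $P$ therefore enter with equal consumption, and keep equal consumption by symmetry. At the second checkpoint the cap binds strictly, so the outcome is exactly the point of $\mathcal C^\pm$.

### C.4 Proof of Theorem 2

Let $\mathcal X^0(s)=\{z\ge w(s):\sum_iz^i\le1\}$. Consider a sequence of economies built on the chain above. Suppose that, after rescaling,

(a) the sets $\mathcal X(s)$ converge to $\mathcal X^0(s)$ in the Hausdorff metric, and

(b) along efficient plans, the difference between promises and consumption shares tends to zero uniformly.

By Proposition 1(iii) and uniqueness of the solution of (8), the policies for shares converge to the myopic policy, uniformly on compact sets of positive shares.

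Take small closed balls around the checkpoint points of $\mathcal C^\pm$ in even rounds, on which the two-round myopic policy is constant. Two rounds of the perturbed policy carry these balls to within $o(1)$ of the corresponding centers. If $(s,a)$ is such a center, then $a$ maximizes $\sum_i(a^i)^\sigma u(z^i)$ on $\mathcal X^0(s)$. So the efficient plan with weights $(a^i)^\sigma$ starts within $o(1)$ of $a$.

Far enough along the sequence, there are thus two efficient plans that stay in disjoint closed neighborhoods of $\mathcal C^+$ and $\mathcal C^-$. Lemma 2 gives two ergodic sets. It remains to construct the sequences, and to check Assumption 1 and the absence of a sustainable first best.

**Part (i).** Keep $\gamma\equiv1$ and let $\delta\to0$. Then $V\equiv1$, so $\mathcal X(s)\subset\mathcal X^0(s)$, and (12) rules out a sustainable first best.

Take $z\in\mathcal X^0(s)$ with $\sum_iz^i<1$. Promise $z$ today and $w(s_t)$ afterwards, and give everyone slightly more consumption than her promise. This plan is feasible for small $\delta$, which proves (a) and Assumption 1. Property (b) follows from (1), because promises lie in $[\min w,1]$.

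**Part (ii).** Fix $\delta$, let $\sigma<1$, and put $\chi=(1-\delta)^{1/(1-\sigma)}$. Then

$$W_s(a,v')^{1-\sigma}=(\chi a)^{1-\sigma}+\delta M_s(v')^{1-\sigma}. \tag{13}$$

Number the stages of a cycle $1,\dots,T$. Give a shock $s$ in position $t$ the endowment $\varepsilon^t$ and the outside options $\chi\varepsilon^tw(s)$.

Choose $\tau>1$ with $\delta\tau^{1-\sigma}<1$. After each shock in position $T$, insert a deterministic string of new shocks. Along it, the endowment starts at $\varepsilon^{T+1}$ and rises to $\varepsilon$ by a factor of at most $\tau$ per period. The last shock of the string inherits the transition probabilities of the shock that precedes the string. Outside options in the string are $\chi\eta_1\gamma$. Here $\eta_0$ is half the smallest share in $\mathcal C^+\cup\mathcal C^-$, and $0<n\eta_1<\eta_0$.

The endowment never grows by more than $\tau$. Applying (13) at the shock that maximizes $V/\gamma$ gives $V\le C\gamma$, with $C$ independent of $\varepsilon$. At each original shock the next endowment is $\varepsilon\gamma$, so $M\le C\varepsilon\gamma$.

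Rescale promises by $\chi\gamma$ and let $\varepsilon\to0$. At the original shocks, (13) gives (b) and $V/(\chi\gamma)\to1$. Since $W_s(a,v')\ge\chi a$, the rescaled set $\mathcal X(s)$ contains $\mathcal X^0(s)$. This gives (a). The same inequality gives Assumption 1 at all shocks, and (12) rules out a sustainable first best for small $\varepsilon$.

Finally, the inserted strings leave shares unchanged whenever all shares are at least $\eta_0$. At a deterministic transition, Proposition 1(ii) gives $c'^i\ge kc^i$ for some $k>0$, with equality unless agent $i$'s constraint binds. A binding constraint in the string implies $c'^i\le\eta_1$, and hence $k\le\eta_1/\eta_0$. Every share would then be at most $\eta_1/\eta_0<1/n$, which is impossible. So no constraint binds and $c'=c$. The transition out of the string is therefore the original transition from position $T$, and the argument above applies. □
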